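\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\veb}{\ve b}
\newcommand{\veg}{\ve g}
\newcommand{\ves}{\ve s}
\newcommand{\veu}{\ve u}
\newcommand{\vev}{\ve v}
\newcommand{\vew}{\ve w}
\newcommand{\vex}{\ve x}
\newcommand{\vey}{\ve y}
\newcommand{\vez}{\ve z}
\newcommand{\vedelta}{\boldsymbol{\delta}}
\newcommand{\boproof}{\textbf{Proof.} }
\newcommand{\eoproof}{\hspace*{\fill} $\square$ \vspace{5pt}}

\begin{document}
\setlength{\parindent}{0pt}
\setlength{\parskip}{2ex plus 0.4ex minus 0.4ex}

\title{Nash-equilibria of integer congestion games\\ with few shared elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study pure Nash-equilibria of integer programming games in which, as in Rosenthal's network equilibrium problem in integers, each player pays the latency of the units he uses. Such equilibria need not exist. Let the latencies be polynomials of degree at most $d$ with nonnegative coefficients, and let each shared element be open to at most $k\geq 2$ players. Suppose that $(k-1)(d-3)<4$, which holds for cubic latencies and any number of players. Then any two equilibria are close on the shared elements, with a bound independent of demands and cost coefficients. If moreover the number of shared elements is fixed and the players' matrices are fixed or totally unimodular, one can decide existence and find a best and a worst equilibrium in polynomial time. For all other $d$ and $k$, existence is NP-complete on a fixed network with at most $14$ players. For fixed matrices, the inverse problem of finding tolls that produce a given load is polynomial for every fixed degree.
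\end{abstract}

\section{A class of IP games without a potential}

We consider $N$ players who use $n$ elements. Player $i$ is described by an integer matrix $A^i$ with $n$ columns, an integer vector $\veb^i$, and a vector $\veu^i\in\Z^n_+$. His \emph{strategies} are the integer points of
\[
P^i=\{\vex^i\in\R^n: A^i\vex^i=\veb^i,\ \ve 0\leq\vex^i\leq\veu^i\}.
\]
A \emph{profile} is an integer point $\vex=(\vex^1,\ldots,\vex^N)$ of $P=P^1\times\cdots\times P^N$. The first $r$ elements are \emph{shared}. A shared element $j$ carries the \emph{load} $y_j=\sum_i x^i_j$ and has a \emph{latency} $\ell_j$, which is a nonconstant polynomial of degree at most $d$ with nonnegative integer coefficients. Element $j$ is \emph{open} to player $i$ if $u^i_j>0$. We let $k\geq 2$ be an integer such that every shared element is open to at most $k$ players. Player $i$ pays
\begin{equation}\label{eq:cost}
C_i(\vex)=\sum_{j=1}^r x^i_j\,\ell_j(y_j)+f^i(\vex^i),\qquad f^i(\vex^i)=\sum_{j=1}^n f^i_j(x^i_j).
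\end{equation}
The \emph{private costs} $f^i_j:\{0,\ldots,u^i_j\}\rightarrow\Z$ are arbitrary convex functions, which we extend to real arguments by linear interpolation. We put $f(\vex)=\sum_i f^i(\vex^i)$. A profile is a (pure) \emph{Nash-equilibrium} if no player can lower his cost by changing only his own strategy.

All numbers are encoded in binary. The private costs are given by evaluation oracles, and a bound $M$ on their absolute values is part of the input. Running times include the oracle calls.

The main example is the \emph{network game} of Rosenthal \cite{Rosenthal}. The elements are the arcs of a digraph. Each player has an origin, a destination and an integer demand, and he chooses a path for each unit of his demand. Here $A^i$ is the node-arc incidence matrix. The bound $u^i_j$ is the demand if arc $j$ lies on a walk from the player's origin to his destination, and zero otherwise. (Flow on cycles never helps and may be ignored.) An arc that has constant latency, or that is open to only one player, contributes a private cost and does not count as shared.

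Hemmecke, Onn and Weismantel \cite{HOW} use the same strategy sets, but charge each player the increase in total cost that he causes. The total cost is then a potential, so its minimizers are equilibria. For convex costs and fixed matrices they find one in polynomial time by $N$-fold integer programming. We ask whether polynomial solvability survives when each player pays just for his own units, as in (\ref{eq:cost}). Then there is in general no potential, and Rosenthal already observed that there may be no equilibrium. We will need the following example of this.

Take two disjoint arcs $a,a'$ with latencies $2Ky^2$ and $K(12y+3)$, where $K$ is a positive integer. Player $U$ has demand $2$ and player $V$ has demand $1$. Arcs of latency zero lead from the origin of $U$ to both tails, from both heads to the destination of $U$, from the head of $a$ to the tail of $a'$, and from the head of $a'$ to the destination of $V$. The origin of $V$ is joined to the tail of $a$ by an arc of constant latency $\pi$, and to the destination of $V$ by a \emph{bypass} of constant latency $\theta$.

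\begin{lemma}\label{lem:test}
This game has a Nash-equilibrium if and only if $\theta\leq\pi+33K$ or $\theta\geq\pi+35K$.
\end{lemma}

\boproof A best response of $U$ never sends a unit through both $a$ and $a'$. So he splits his demand between them as $(2,0)$, $(1,1)$ or $(0,2)$. These choices cost him $16K$, $17K$, $54K$ if $V$ takes the bypass, and $36K$, $35K$, $78K$ if $V$ takes the long route. His unique best responses are therefore $(2,0)$ and $(1,1)$, respectively. The long route costs $V$ the amount $\pi+33K$ against $(2,0)$ and $\pi+35K$ against $(1,1)$. Comparing with $\theta$ gives the claim. \eoproof

We show that the complexity of these games is governed by the inequality
\begin{equation}\label{eq:threshold}
(k-1)(d-3)<4.
\end{equation}
It holds for $d\leq 3$ and all $k$, for $d=4$ and $k\leq 4$, and for $d\in\{5,6\}$ and $k=2$. Under (\ref{eq:threshold}), all equilibria are close to each other on the shared elements (Theorem \ref{thm:proximity}). For fixed $r$ and for fixed or totally unimodular matrices, this lets us decide existence and optimize over all equilibria in polynomial time (Theorem \ref{thm:algorithm}). This covers arbitrary networks with any number of players and arbitrary demands, provided that a fixed number of arcs are shared and their latencies are at most cubic. When (\ref{eq:threshold}) fails, existence is NP-complete even if both the network and the number of players are fixed (Theorem \ref{thm:hard}). The last two sections treat an inverse problem and the coupling constraints of \cite{HOW}.

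Let us compare this with earlier work. For unrestricted networks and latency functions, existence is strongly NP-hard \cite{DS}. It can be decided in polynomial time on networks of constant size if every player has a single unit, even with player-specific latencies \cite{AS}. All equilibria of an IP game can be described if the total number of variables is fixed and the payoffs are differences of piecewise linear convex functions \cite{KRQ}. On parallel arcs, and more generally on polymatroids, convexity guarantees an equilibrium \cite{TPCRJ,HKP}. For these strategy sets, proximity between integer and fractional equilibria was developed in \cite{HT,HarksProx}, where it yields an integer equilibrium in polynomial time for affine latencies. Proximity is also known when best responses are contractions, with a bound that depends on the contraction factor \cite{FS}. Our bound holds for all matrices and does not depend on the cost coefficients.

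\section{Proximity results}

A \emph{circuit} of a matrix is a nonzero integer vector in its kernel with inclusion-minimal support and coprime entries. Let $\Delta\geq 1$ bound the absolute values of the entries of all circuits of $A^1,\ldots,A^N$. For totally unimodular matrices one can take $\Delta=1$. Every real vector in the kernel of $A^i$ is a nonnegative combination of at most $n$ circuits that lie in a common orthant with it; see \cite{Onn}. Such decompositions underlie the proximity theorems for linear and for separable convex integer programs \cite{CGST,HS}. There, one objective function compares the two solutions. In its place we use the marginal costs
\[
F^i_j(\vex)=\ell_j(y_j)+x^i_j\,\ell_j'(y_j)\quad(j\leq r),\qquad F^i_j(\vex)=0\quad(j>r).
\]
For polynomial latencies of low degree, $F$ is a monotone map. This idea is due to Altman, Ba\c{s}ar, Jim\'enez and Shimkin \cite{ABJS}, and Harks \cite{HarksMono} studies which latencies have this property. We need the following quantitative form.

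For $\vex,\vez\in P$ and a shared element $j$, let $Y_j$ be the larger of the two loads of $j$, and put
\[
\vedelta=\vez-\vex,\qquad e^i_j=F^i_j(\vez)-F^i_j(\vex),\qquad D_j=\sum_{i=1}^N|\delta^i_j|,\qquad \kappa_j=\ell_j'(Y_j).
\]

\begin{lemma}\label{lem:monotone}
Assume (\ref{eq:threshold}). Then for every shared element $j$ and every player $i$ to whom it is open,
\[
|e^i_j|\leq 7\kappa_jD_j\qquad\text{and}\qquad \sum_{h=1}^N e^h_j\delta^h_j\geq\frac{\kappa_jD_j^2}{18k^2}.
\]
\end{lemma}

\boproof Note that (\ref{eq:threshold}) implies $d\leq 6$. We drop the index $j$ and keep only the players to whom $j$ is open, padding with zeros to obtain $k$ coordinates. We may assume $\vedelta\neq\ve 0$, so that every interior point $\vev$ of the segment from $\vex$ to $\vez$ has a load $y>0$. At such a point,
\[
\frac{\partial F^i}{\partial v^h}=\ell'(y)\,\bigl(1+\sigma_i+[i=h]\bigr),\qquad\text{where }\sigma_i=\frac{v^i\ell''(y)}{\ell'(y)}\geq 0.
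\]
Since $y\ell''(y)\leq(d-1)\ell'(y)$, we have $\sum_i\sigma_i\leq d-1$. All these derivatives thus lie in $[0,(d+1)\kappa]$, which proves the first inequality.

Put $s=\sum_i\delta^i$. The quadratic form of the Jacobian takes at $\vedelta$ the value $\ell'(y)Q$, where $Q=\|\vedelta\|_2^2+s^2+\sum_i\sigma_i\,s\delta^i$. From $\|\vedelta\|_2^2\geq(\delta^i)^2+(s-\delta^i)^2/(k-1)$ we get, for every $i$,
\[
\|\vedelta\|_2^2+s^2+\frac{2k+2}{k-1}\,s\delta^i\ \geq\ \frac{k}{k-1}(s+\delta^i)^2\ \geq\ 0.
\]
This is a lower bound on $s\delta^i$, and it gives
\[
Q\geq\left(1-\frac{(d-1)(k-1)}{2k+2}\right)(\|\vedelta\|_2^2+s^2)=\frac{4-(k-1)(d-3)}{2k+2}\,(\|\vedelta\|_2^2+s^2).
\]
The last numerator is a positive integer, so $Q\geq\|\vedelta\|_2^2/(3k)\geq D^2/(3k^2)$. The mean of $\ell'(y)$ along the segment is at least $\int_0^1\ell'(tY)\,dt\geq\kappa\int_0^1t^{d-1}dt\geq\kappa/6$. Integration proves the second inequality. \eoproof

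Call a point $\vex\in P$, integer or not, \emph{stable} if no player $i$ can lower his cost by adding a circuit of $A^i$ to $\vex^i$ while staying in $P^i$. Nash-equilibria are stable. Stability yields the first-order optimality conditions only up to errors of order $\kappa_j$, and the numbers $\kappa_j$ may differ by exponential factors. We therefore treat the elements by decreasing $\kappa_j$, and at each stage we use only circuits that avoid the elements already treated.

\begin{theorem}\label{thm:proximity}
Assume (\ref{eq:threshold}), and let the matrices $A^i$ be arbitrary. Then any two stable points $\vex,\vez\in P$ satisfy
\[
\sum_{i=1}^N\sum_{j=1}^r|z^i_j-x^i_j|\ \leq\ \rho:=(kn+32)\,(127\,rk^2\Delta)^r.
\]
\end{theorem}

\boproof Number the shared elements so that $\kappa_1\geq\cdots\geq\kappa_r$. Write each $\vedelta^i$ as a sum of at most $n$ terms $\mu\veg$ from a common orthant, where $\mu>0$ and $\veg$ is a circuit of $A^i$.

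Consider a term with $\mu\geq 1$. The points $\vex^i+\veg$ and $\vez^i-\veg$ lie coordinatewise between $\vex^i$ and $\vez^i$. Hence they belong to $P^i$, and convexity gives
\begin{equation}\label{eq:private}
f^i(\vex^i+\veg)+f^i(\vez^i-\veg)\leq f^i(\vex^i)+f^i(\vez^i).
\end{equation}
Along either of these two deviations, the amount $\xi$ that player $i$ uses of a shared element $j$ and the load $o$ of the other players are both at most $Y_j$. Therefore
\begin{equation}\label{eq:second}
\frac{\partial^2}{\partial\xi^2}\bigl(\xi\,\ell_j(\xi+o)\bigr)\leq(d+1)\,\ell_j'(2Y_j)\leq(d+1)2^{d-1}\kappa_j,
\end{equation}
which is at most $224\kappa_j$. Stability and Taylor's formula now yield
\begin{align*}
0&\leq\sum_{j=1}^r\bigl(F^i_j(\vex)g_j+112\kappa_jg_j^2\bigr)+f^i(\vex^i+\veg)-f^i(\vex^i),\\
0&\leq\sum_{j=1}^r\bigl(-F^i_j(\vez)g_j+112\kappa_jg_j^2\bigr)+f^i(\vez^i-\veg)-f^i(\vez^i).
\end{align*}
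Adding these and using (\ref{eq:private}), we obtain
\begin{equation}\label{eq:circuit}
\sum_{j=1}^r e^i_jg_j\leq 224\Delta\sum_{j=1}^r\kappa_j|g_j|.
\end{equation}

Fix $p\in\{1,\ldots,r\}$. Let $\vew^i$ be the sum of those terms $\mu\veg$ of $\vedelta^i$ for which $\mu\geq 1$ and $g_1=\cdots=g_{p-1}=0$. Multiply (\ref{eq:circuit}) by $\mu$ and sum over these terms and over all players. As the terms of each player have a common sign pattern,
\begin{equation}\label{eq:kept}
\sum_{j=p}^r\sum_{i=1}^N e^i_jw^i_j\leq 224\Delta\sum_{j=p}^r\kappa_jD_j.
\end{equation}
Among the omitted terms of $\vedelta^i$, those with $\mu<1$ have multipliers of total at most $n$. Each of the other circuits has a nonzero integer entry in a position $q<p$, so their multipliers have total at most $\sum_{q<p}|\delta^i_q|$. Moreover, $\delta^i_j=w^i_j=0$ unless $j$ is open to $i$. With $S_{p-1}=D_1+\cdots+D_{p-1}$, every shared element $j$ thus satisfies
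\begin{equation}\label{eq:omitted}
\sum_{i=1}^N|\delta^i_j-w^i_j|\leq\Delta(kn+S_{p-1}).
\end{equation}
Lemma \ref{lem:monotone}, (\ref{eq:kept}) and (\ref{eq:omitted}) together give
\[
\frac{1}{18k^2}\sum_{j=p}^r\kappa_jD_j^2\leq\sum_{j=p}^r\sum_{i=1}^Ne^i_j\delta^i_j\leq\bigl(224\Delta+7\Delta(kn+S_{p-1})\bigr)\sum_{j=p}^r\kappa_jD_j.
\]
That is, $\sum_{j\geq p}\kappa_jD_j^2\leq E\sum_{j\geq p}\kappa_jD_j$ with $E=126k^2\Delta(kn+32+S_{p-1})$. By the Cauchy--Schwarz inequality,
\[
\kappa_pD_p^2\leq\sum_{j=p}^r\kappa_jD_j^2\leq E^2\sum_{j=p}^r\kappa_j\leq E^2r\kappa_p.
\]
If $\kappa_p>0$, then $D_p\leq rE$. If $\kappa_p=0$, then $Y_p=0$ and so $D_p=0$. In both cases
\[
kn+32+S_p\leq 127\,rk^2\Delta\,(kn+32+S_{p-1}),
\]
and induction from $S_0=0$ shows $S_r\leq\rho$. \eoproof

The exponential dependence on $r$ cannot be avoided, even for affine latencies and $\Delta=1$. Take levels $0,\ldots,L$ of four players each. Every player chooses an integer $z\in[0,2^L]$ and uses $z$ units of each of his elements. A player of level $l\geq 1$ has private cost $-W^{L-l}2^{l+1}z$ and a home element of latency $W^{L-l}y$, which he shares with the four players of level $l-1$. A player of level $0$ shares a home element of latency $2W^Ly$ with one extra rival, and both have private cost $-3W^Lz$. For large $W$, best responses are decided by the home element and the private cost. Level $0$ may then play $1$ against rivals at $0$, or $0$ against rivals at $1$. Level $l$ answers $0$ by $2^l$, and $2^{l-1}$ by $0$. This gives two equilibria at distance at least $2^L$, while $r=4(L+1)$.

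\section{Complexity results below the threshold}

If we allow the players all points of $P^i$, an equilibrium $\vex^*\in P$ exists as soon as $P\neq\emptyset$, because $C_i$ is continuous and is convex in $\vex^i$ \cite{Rosen}. The point $\vex^*$ is stable, so all Nash-equilibria lie near it. We locate it by the ellipsoid method, in the manner known for monotone variational inequalities \cite{Luethi}. We use the central-cut version \cite[Theorem 3.2.1]{GLS}: if an oracle separates every query point from a closed convex set contained in a given ball, then the method finds an ellipsoid of volume at most $\nu$ containing that set, in time polynomial in the dimension and in the encoding lengths of the radius and of $\nu$.

\begin{lemma}\label{lem:locate}
Assume (\ref{eq:threshold}) and $P\neq\emptyset$. In polynomial time one can compute a list of points of $P$, one of which, say $\vez$, satisfies $|x^i_j-z^i_j|\leq\rho+2$ for all Nash-equilibria $\vex$, all $i$, and all $j\leq r$.
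\end{lemma}

\boproof Fix $\vex^*$ as above. Call $\vez\in P$ \emph{close} if $\sum_i|z^i_j-x^{*i}_j|\leq 2$ for all $j\leq r$. By Theorem \ref{thm:proximity}, it suffices to list a close point.

The optimality conditions of the players add up to
\[
F(\vex^*)\cdot(\vez-\vex^*)+f(\vez)-f(\vex^*)\geq 0\qquad\text{for all }\vez\in P.
\]
Let $G(\vez)$ be the sum of $F(\vez)$ and a subgradient of $f$ at $\vez$ whose entries are slopes of the interpolations (or zero where $u^i_j=0$). Then
\[
G(\vez)\cdot(\vez-\vex^*)\geq(F(\vez)-F(\vex^*))\cdot(\vez-\vex^*).
\]
If $\vez$ is not close, then the pair $\vex^*,\vez$ has $D_j>2$ for some $j$. Hence $Y_j\geq 1$ and $\kappa_j\geq 1$, and by Lemma \ref{lem:monotone} the right-hand side exceeds $1/(5k^2)$.

From the input we can compute a positive integer $\Lambda$ of polynomial encoding length with $|G(\vez)\cdot(\vev-\vew)|\leq\Lambda$ for all $\vez,\vev,\vew\in P$. Put $\varepsilon=1/(5k^2\Lambda)$ and $P'=\vex^*+\varepsilon(P-\vex^*)$. If $\vez$ is not close, then $G(\vez)\cdot(\vev-\vez)<0$ for all $\vev\in P'$.

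If $P$ is a single point, we list it. Otherwise we work in the affine hull of $P$, parametrized by a subset of the coordinates. There $P$ is a full-dimensional rational polytope, so we can compute a number $\nu>0$ of polynomial encoding length that is smaller than the volume of $P'$. Run the ellipsoid method with this $\nu$, for at most its polynomial time bound. Answer a query $\vez\notin P$ by a violated inequality of $P$. For a query $\vez\in P$, put $\vez$ on the list and answer by $G(\vez)$, or stop if this linear form is constant on $P$. If no listed point were close, we would never stop early and all answers would separate the query from $P'$. Then $P'$ would lie in an ellipsoid of volume at most $\nu$, a contradiction. \eoproof

The \emph{pattern} of a profile is the array of its entries $x^i_j$ with $j\leq r$. The players affect each other only through the pattern. Recall that a separable convex function given by an oracle can be minimized in polynomial time over the integer solutions of a system of equations and bounds if the matrix is totally unimodular \cite{HS} or fixed \cite{HOWoracle}.

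\begin{theorem}\label{thm:algorithm}
Let $r$ be fixed and assume (\ref{eq:threshold}). Let the matrices $A^i$ be totally unimodular, or let them come from a fixed finite list. Then one can construct in polynomial time an acyclic digraph whose source-sink paths are in bijection with the patterns of the Nash-equilibria. In particular, one can in polynomial time
\begin{itemize}
\item[(a)] decide whether a Nash-equilibrium exists, and find one if it does;
\item[(b)] count the patterns of Nash-equilibria, which for $r=n$ are the Nash-equilibria themselves;
\item[(c)] minimize or maximize any rational linear combination of $C_1,\ldots,C_N$, such as the total cost, over all Nash-equilibria.
\end{itemize}
\end{theorem}

\boproof We may assume $P\neq\emptyset$ and $k\leq\max\{N,2\}$. As $r$ and $\Delta$ are constants, $\rho$ is polynomial in $N$ and $n$.

Let $\vev,\vey\in\Z^r_+$ with $\vev\leq\vey$. Call $\vev$ \emph{acceptable} for player $i$ at $\vey$ if, when the other players produce the load $\vey-\vev$, he has a best response whose shared part is $\vev$. To test this, we minimize his cost twice, once with the shared part fixed to $\vev$ and once without, and compare the values. For acceptable $\vev$ this also yields such a best response and its cost. An array $(\vev^1,\ldots,\vev^N)$ with sum $\vey$ is the pattern of a Nash-equilibrium if and only if each $\vev^i$ is acceptable for player $i$ at $\vey$.

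For each point $\vez$ on the list of Lemma \ref{lem:locate} we build a digraph. Let
\[
W^i=\{\vev\in\Z^r_+:|v_j-z^i_j|\leq\rho+2\text{ for all }j\leq r\}.
\]
Each sum $W^1+\cdots+W^i$ has at most $(2N(\rho+2)+1)^r$ elements. The nodes are the triples $(\vey,i,\ves)$ with $\vey\in W^1+\cdots+W^N$, $0\leq i\leq N$ and $\ves\in W^1+\cdots+W^i$. There is an arc from $(\vey,i-1,\ves)$ to $(\vey,i,\ves+\vev)$ whenever $\vev\in W^i$ is acceptable for player $i$ at $\vey$. A source is joined to all nodes $(\vey,0,\ve 0)$, and all nodes $(\vey,N,\vey)$ are joined to a sink. The source-sink paths correspond bijectively to the equilibrium patterns in $W^1\times\cdots\times W^N$.

For at least one $\vez$, these are all equilibrium patterns. We count the paths in each digraph and keep a digraph with the most paths. This proves the first claim, (a) and (b). The cost of player $i$ in an equilibrium is determined by the arc entering layer $i$, so (c) is a shortest path problem in an acyclic digraph. \eoproof

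\section{Complexity results from the threshold on}

Every pair $(d,k)$ that violates (\ref{eq:threshold}) is componentwise at least one of
\[
(4,5),\qquad(5,3),\qquad(7,2).
\]
These are the pairs with $(k-1)(d-3)=4$. For each of them we build a network game with $k$ players whose equilibria can hold an arbitrary integer from an exponentially large range.

The game depends on a positive integer $X$. It has pairwise disjoint \emph{main arcs} $e_0,e_1,\ldots$ of latency $y^d$, and every player has his own origin and destination. A \emph{direct route} through $e$ joins the origin to $e$, and $e$ to the destination, by arcs of latency zero. We then say that the player \emph{owns} $e$. A \emph{detour} through $(e,e')$ consists of an \emph{entry arc} of latency $y$ from the origin to the tail of $e$, the arc $e$, a \emph{link} of constant latency $(d-1)X^d$ from the head of $e$ to the tail of $e'$, the arc $e'$, and an arc of latency zero to the destination. The network is the union of the following routes.
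\[
\begin{array}{c|c|c|c|c}
(d,k)&\text{players}&\text{demand}&\text{direct routes}&\text{detours}\\ \hline
(4,5)&i\in\Z/5\Z&X&e_i&(e_{i-1},e_{i+1}),\ (e_{i+2},e_{i+3})\\
(5,3)&i\in\Z/3\Z&X&e_i&(e_{i+1},e_{i+2})\\
(7,2)&i\in\{0,1\}&2X&e_i,\ e_{i+2}&(e_{1-i},e_{3-i})\text{ twice}
\end{array}
\]
In the last row, the two detours of a player differ only in their entry arcs. The players may use all paths of the network. Let $\vex(t)$ be the profile in which every player sends $t$ units along each of his detours and divides the rest equally among his direct routes.

\begin{lemma}\label{lem:free}
There is an absolute constant $c\in\Z_+$ such that, in each of the three games, $\vex(t)$ is a Nash-equilibrium for every integer $t\geq 0$ with $c(t+1)^2\leq X$. Moreover, a player who deviates from such a profile $\vex(t)$ and changes his flow on an entry arc raises his cost by at least $1$.
\end{lemma}

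\boproof Put $\tau=2t$ in the first game and $\tau=t$ in the other two. On each main arc, the owner has $X-\tau$ units and every other player has $2\tau/(k-1)=(d-3)\tau/2$ units. So its load is $y=X+\tau$.

Fix a player. His cost on an arc $e$ is a convex polynomial $\varphi_e$ of his own flow. Define the \emph{length} of $e$ as the derivative of $\varphi_e$ at his present flow. His direct routes and his detours have the lengths
\begin{align*}
L_1&=y^d+d(X-\tau)y^{d-1},\\
L_2&=2y^d+d(d-3)\tau y^{d-1}+(d-1)X^d+2t,
\end{align*}
respectively. Hence
\[
L_1-L_2=(d-1)\left[(X+\tau)^{d-1}\bigl(X-(d-1)\tau\bigr)-X^d\right]-2t.
\]
In the bracket, the terms of degree zero and one in $\tau$ cancel. Thus $|L_1-L_2|=O(X^{d-2}t^2)$, and for large enough $c$ we have
\begin{equation}\label{eq:flat}
|L_1-L_2|\leq X^{d-1}.
\end{equation}

Every other path of the player contains either a link and an arc that he owns, or at least two links. This is immediate in the last two games. In the first game, a path that avoids $e_i$ starts with $e_{i-1}$ or $e_{i+2}$ and ends with $e_{i+1}$ or $e_{i+3}$. Since a link raises the index by $1$ or $2$, the only such paths with at most one link are the two detours. Now a path with a link and an owned arc has length at least $L_1+(d-1)X^d$. A path with two links and no owned arc has length at least $L_2+(d-1)X^d$, because all main arcs that he does not own have the same length. By (\ref{eq:flat}), all other paths therefore have length at least $L_2+X^d$.

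Consider a deviation. Let it change the player's flow on each arc $e$ by $h_e$, change the number of his units on direct routes by $\eta$, and put $\omega$ units on paths that are neither direct routes nor detours. Let $H$ be the sum of $|h_e|$ over the arcs he owns. He owns at most two arcs and his detours avoid them, so $|\eta|\leq H+2\omega$. His demand is unchanged, and so the first-order change of his cost is at least
\[
(L_1-L_2)\eta+X^d\omega\ \geq\ -X^{d-1}(H+2\omega)+X^d\omega\ \geq\ -X^{d-1}H.
\]
On each arc, the true change exceeds the first-order change by a nonnegative convex function $R_e(h_e)$ with $R_e(0)=0$. As $h_e$ is an integer, $R_e(h_e)\geq|h_e|\,R_e(\operatorname{sign}h_e)$. On an owned arc we have $\varphi_e''\geq 2d(X-1)^{d-1}\geq 2X^{d-1}$ within distance one of the present flow, again for large $c$. Thus $R_e(h_e)\geq X^{d-1}|h_e|$ there, and the owned arcs make up for the first-order change. On an entry arc, $R_e(h_e)=h_e^2$. Both claims follow. \eoproof

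The equilibria $\vex(0)$ and $\vex(t)$ can have a distance of order $\sqrt X$. So when (\ref{eq:threshold}) fails, no bound of the kind given in Theorem \ref{thm:proximity} exists. For the complexity result we use the theorem of Manders and Adleman \cite{MA}, see also \cite[Problem AN8]{GJ}: given positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether
\begin{equation}\label{eq:MA}
\alpha p^2+\beta q=\gamma
\end{equation}
has a solution in positive integers $p,q$.

\begin{theorem}\label{thm:hard}
Fix $d$ and $k$ with $(k-1)(d-3)\geq 4$. There is a fixed digraph with fixed origins and destinations for at most $14$ players for which the following problem is NP-complete. Given demands, and polynomial latencies of degree at most $d$ with nonnegative integer coefficients such that every shared arc is open to at most $k$ players, decide whether the network game has a Nash-equilibrium.
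\end{theorem}

\boproof Best responses are convex cost flow problems, so the problem is in NP. For hardness we may assume that $(d,k)$ is one of the three pairs above. Given $\alpha,\beta,\gamma$, put
\[
X=c\gamma^2,\qquad K=\gamma+\alpha(2X+1)^2+\beta(2X+1),\qquad W=4XK.
\]
Take two copies of the game of Lemma \ref{lem:free}, multiply all their latencies by $W$, and mark one entry arc in each copy. In the first copy, insert between the marked arc and its origin a path of five arcs with latencies $0,\alpha y^2,0,\alpha y^2,0$. Call its second and fourth arcs $m_1$ and $m_2$. Do the same in the second copy with $\beta y$ in place of $\alpha y^2$, obtaining $m_1'$ and $m_2'$.

For $s=1,2$, add a copy of the game of Lemma \ref{lem:test} with players $U_s,V_s$. Give the bypasses the latencies
\[
\theta_1=33K+\gamma,\qquad\theta_2=35K+\gamma.
\]
Replace the arc of latency $\pi$ by three arcs of latency zero. They lead from the origin of $V_s$ to the tail of $m_s$, from the head of $m_s$ to the tail of $m_s'$, and from the head of $m_s'$ to the tail of his arc $a$. The digraph does not depend on the input, it has $2k+4\leq 14$ players, and all numbers have polynomial encoding length.

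These connections create no further routes. Indeed, a walk that leaves one of the two large copies never returns to it, and a walk that passes a marked arc never leaves that copy. Also, $m_1'$ cannot be reached from $m_2$ or $m_2'$. Hence $V_s$ has just his bypass and his long route through $m_s$ and $m_s'$. Each main arc is open to $k$ players, and every other shared arc to two.

Let $p-1$ and $q-1$ be the flows on the two marked arcs in any profile. Then $1\leq p,q\leq 2X+1$. If $V_s$ takes the long route, he pays $\pi=\alpha p^2+\beta q$ on $m_s$ and $m_s'$, and $|\pi-\gamma|<K$. By Lemma \ref{lem:test}, the players $U_1,V_1$ have mutual best responses if and only if $\pi\geq\gamma$, and $U_2,V_2$ have them if and only if $\pi\leq\gamma$. So every Nash-equilibrium yields a solution of (\ref{eq:MA}).

Conversely, let $p,q$ solve (\ref{eq:MA}). Then $p,q\leq\gamma$, so Lemma \ref{lem:free} applies to $\vex(p-1)$ and $\vex(q-1)$. Use these profiles in the two copies, and let $U_s,V_s$ play mutual best responses. It remains to check the two players whose entry arcs are marked. A deviation that keeps the flow on the marked arc keeps the cost on the inserted path, and so it is not profitable. Any other deviation costs at least $W$ more on the old arcs, and saves at most $2\cdot 2X\cdot K=W$ on the inserted path. Hence the profile is a Nash-equilibrium. \eoproof

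This hardness relies on the binary encoding of the demands. If they are given in unary, one can let $W^i$ in the proof of Theorem \ref{thm:algorithm} contain all possible shared parts. For fixed $r$ this gives a polynomial time algorithm for every degree.

\section{An inverse problem}

The inverse problem of \cite{HOW} starts from a complete profile and asks for suitable costs. We prescribe only the load vector $\vey\in\Z^r_+$. The task is to find tolls $\boldsymbol\lambda\in\R^r_+$ such that the game with latencies $\ell_j+\lambda_j$ has a Nash-equilibrium with load $\vey$. For fixed matrices, this is tractable on both sides of the threshold.

We recall the facts on Graver bases that we need; see \cite{Onn}. The Graver basis of a matrix is the finite set of nonzero integer kernel vectors that are not the sum of two such vectors from a common orthant. Every integer kernel vector is a sum of Graver basis elements from a common orthant. A feasible point of a separable convex integer program is optimal if and only if no feasible step by a Graver basis element improves it. For an $N$-fold matrix with fixed blocks, the Graver basis elements have $1$-norm bounded by a constant, and separable convex minimization takes polynomial time \cite{DHOW,HOWoracle}. Both facts extend to blocks from a fixed finite list, since such a matrix arises from an $N$-fold matrix with larger fixed blocks by deleting columns and zero rows \cite{HOW}.

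\begin{theorem}\label{thm:inverse}
Let $d$ be fixed, let $k$ be arbitrary, and let the matrices $A^i$ come from a fixed finite list. Given $\vey\in\Z^r_+$, one can in polynomial time find tolls and a Nash-equilibrium of the tolled game with load $\vey$, or assert that there are none.
\end{theorem}

\boproof The profiles with load $\vey$ are the feasible points of an $N$-fold program. Let the constant $\Gamma$ bound the $1$-norms of its Graver basis elements. Put $\kappa_j=\ell_j'(y_j)$, and compute a profile $\vez$ with load $\vey$ that minimizes
\[
\Psi(\vez)=f(\vez)+\frac12\sum_{i=1}^N\sum_{j=1}^r\kappa_j(z^i_j)^2.
\]
If no profile has load $\vey$, we are done.

Let $\vex$ be a Nash-equilibrium with load $\vey$ for some tolls. Write $\vedelta=\vez-\vex$ as a sum of Graver basis elements from a common orthant, and let $\veg=(\veg^1,\ldots,\veg^N)$ be a summand. No player $i$ gains by adding $\veg^i$ to $\vex^i$. We bound these $N$ cost changes by Taylor's formula and (\ref{eq:second}), which holds for every $d$, and add them up. The terms $(\ell_j(y_j)+\lambda_j)g^i_j$ cancel, because $\sum_ig^i_j=0$ for $j\leq r$. This leaves
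\[
0\leq\sum_{i=1}^N\sum_{j=1}^r\kappa_j\left(x^i_jg^i_j+(d+1)2^{d-2}(g^i_j)^2\right)+f(\vex+\veg)-f(\vex).
\]
Adding $0\leq\Psi(\vez-\veg)-\Psi(\vez)$ and using (\ref{eq:private}), we get
\[
\sum_{i=1}^N\sum_{j=1}^r\kappa_j|\delta^i_j|\,|g^i_j|\leq c'\sum_{i=1}^N\sum_{j=1}^r\kappa_j(g^i_j)^2,\qquad c'=(d+1)2^{d-2}+\tfrac12.
\]
If $\veg$ has a nonzero shared entry, assign to it the position $(i,j)$ of such an entry with $\kappa_j$ largest. Then $y_j\geq 1$, so $\kappa_j>0$, and the inequality gives $|\delta^i_j|\leq c'\Gamma^2$. A position $(i,j)$ is assigned to at most $|\delta^i_j|$ summands. Hence at most $Nrc'\Gamma^2$ summands have a nonzero shared entry, and the patterns of $\vex$ and $\vez$ differ by at most $Nrc'\Gamma^3$ in $1$-norm. We thus obtain boxes $W^1,\ldots,W^N\subseteq\Z^r_+$ of side length $O(N)$, independent of the tolls, that contain the shared parts of $\vex^1,\ldots,\vex^N$.

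For each $i$ and each $\vev\in W^i$ with $\vev\leq\vey$, compute a strategy with shared part $\vev$ and least private cost, if there is one. The vector $\vev$ is acceptable at $\vey$ if and only if no feasible step by a Graver basis element of $A^i$ improves this strategy. This is a system of constantly many linear inequalities in $\boldsymbol\lambda$. The corresponding hyperplanes, together with the coordinate hyperplanes, form an arrangement in the fixed dimension $r$. We can list a rational point from the relative interior of each of its polynomially many faces in polynomial time, by inserting the hyperplanes one at a time and solving linear programs. Acceptability is constant on the relative interior of each face. For every listed $\boldsymbol\lambda\geq\ve 0$, we search for a path from $(\vey,0,\ve 0)$ to $(\vey,N,\vey)$ as in the proof of Theorem \ref{thm:algorithm}. \eoproof

\section{Extension to coupling constraints}

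Finally, let us impose a constraint $\sum_iB^i\vex^i\leq\veb^0$ as in \cite{HOW}. A \emph{generalized Nash-equilibrium} is a profile that satisfies it and from which no player can profitably deviate without violating it. The threshold then moves down and lies between degrees one and two. Part (a) below only combines the standard potential for affine latencies \cite{FKS} with the method of \cite{HOW}.

\begin{theorem}
Let the pairs $(A^i,B^i)$ come from a fixed finite list.
\begin{itemize}
\item[(a)] If $d=1$ and some profile satisfies the coupling constraint, then a generalized Nash-equilibrium exists and can be computed in polynomial time.
\item[(b)] For $d=2$ and a suitable list, deciding existence is NP-complete. This holds for a fixed network with seven players and a single coupling inequality.
\end{itemize}
\end{theorem}

\boproof For (a), let $\ell_j(y)=a_jy+a_j'$. When player $i$ deviates, the function
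\[
f(\vex)+\sum_{j=1}^r\left(\frac{a_j}{2}\Bigl(y_j^2+\sum_{h=1}^N(x^h_j)^2\Bigr)+a_j'y_j\right)
\]
changes by the same amount as $C_i$. Its minimizers subject to the coupling constraint are therefore generalized Nash-equilibria. It is separable convex in $(\vex,\vey)$, so a minimizer can be found by $N$-fold integer programming \cite{HOW,HOWoracle}.

For (b), membership in NP holds because best responses are separable convex programs with fixed matrices. We modify the proof of Theorem \ref{thm:hard}. Put $X=\gamma$, and define $K$ and $W$ by the same formulas as there. Replace the two large copies by three players of demand $2X$. Each of them has two parallel arcs of his own, a free one of latency zero and one of constant latency $W$. The coupling inequality bounds the total flow on the three free arcs by $2X$. The free arcs of the first two players serve as the marked arcs.

The players $U_s,V_s$ do not occur in the coupling inequality, so an equilibrium yields a solution of (\ref{eq:MA}) as before. Conversely, given a solution $p,q$, put $p-1$, $q-1$ and $2X-p-q+2$ units on the free arcs, and let $U_s,V_s$ play mutual best responses. The coupling inequality is tight, so each of the three players can only lower his flow on the free arc. This costs him at least $W$ and saves him at most $W$. \eoproof

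\end{document}
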